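\documentclass{amsart}
\usepackage{amssymb,amsmath,times,cmll}

\renewcommand{\phi}{\varphi}
\newcommand{\lo}{\multimap}
\newcommand{\MALL}{\mathsf{MALL}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Bal}{\mathcal{B}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\val}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Linear connectives for aggregating collective attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majority rule returns consistent collective attitudes when the issues are
written with the additive connectives of linear logic. We ask which other
connectives can be put to a vote. We work in classical multiplicative-additive
linear logic without constants, with individuals who reason classically and
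rules given by winning coalitions. A connective is a formula in which no atom
is repeated. We prove that majority is always consistent on the language
generated by a multiplicative connective if and only if the connective has as
many tensors as pars. Otherwise the connective reproduces the doctrinal paradox,
and every consistent rule gives some individual a veto. This count extends to
a safe language that contains the additive formulas and is maximal among the
safe languages closed under negation and substitution. There are continuum many
such maximal languages. Finally, it is undecidable whether a connective that
mixes additives and multiplicatives can safely be added to the additives.
\end{abstract}

\section{Introduction}

A group that settles its beliefs and commitments by majority may contradict
itself, although none of its members does \cite{KS,LP}. Porello has shown that
this depends on the logic by which the group is judged \cite{P13,PJA,PCA}.
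Linear logic has two conjunctions, the additive $\with$ and the multiplicative
$\otimes$, and two corresponding disjunctions, $\oplus$ and $\parr$ (``par'').
If the issues are translated additively, the majority outcome is consistent.
If conjunction is translated by $\otimes$, the paradoxes return.

The model of collective attitudes in \cite{PCA} is built on this contrast.
Additives record what individuals infer, and multiplicatives record what the
group infers. However, that model also lets individuals vote on multiplicative
formulas, the \emph{collective constraints}, such as the legal doctrine
$p\otimes q\lo r$. Consistency is then obtained from an assumption, namely that
the minimally inconsistent sets at issue have at most two elements
\cite[Section 5.1]{PCA}.

In this paper, we ask which connectives can be put to a vote with no such
assumption. That is, we fix the logic and vary the language in which the
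individuals may raise issues. A language is closed under negation and
substitution, and it is \emph{safe} if majority is consistent on all of its
agendas. It turns out that safety does not follow the division between
additives and multiplicatives. For instance, all of classical propositional
logic has a safe translation that uses no additive at all.

The technical contribution is as follows. The logic is classical
multiplicative-additive linear logic without constants, the rules are given by
winning coalitions, and a \emph{connective} is a formula in which no atom is
repeated.
\begin{enumerate}
\item A set of multiplicative connectives generates a safe language if and only
if each of them has as many tensors as pars. In that case the additives may be
added as well. In the other case, even without additives, the only consistent
rules are those with a vetoer (Theorem~\ref{thm:dich}).
\item The count defines a safe language of \emph{balanced} formulas, which
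contains the additive ones (Theorem~\ref{thm:bal}). On every larger language,
only rules with a vetoer are consistent (Theorem~\ref{thm:max}).
\item There are continuum many maximal safe languages containing the additives
(Theorem~\ref{thm:cont}). Deciding whether an arbitrary connective can safely be
added to the additives is $\Pi^0_1$-complete (Theorem~\ref{thm:undec}).
\end{enumerate}

The conceptual contribution is that the doctrinal paradox is the only obstacle
among multiplicative connectives. Every unsafe one, however deeply nested, can
simulate the legal doctrine with the help of premises that nobody disputes.

The closest works are \cite{P13,PJA,PCA}. They compare the additive fragment
with fragments in which $\otimes$ is freely available, and to our knowledge the
languages in between have not been classified. For classical logic, the safe
agendas are characterised by the median property \cite{NP,EGP}, and languages of
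constraints preserved by aggregation are studied in \cite{GE}. The count that
we use is not new. Invariants of this kind are standard for multiplicatives
\cite{vB,FR}, and counts have been extended to additives in \cite{VSM}. What is
new is its application to voting and, above all, the converse results. Our
undecidability proof uses the machines of \cite{LMSS}, the idea of reading
computations off a phase model \cite{Laf}, and the idea of simulating many atoms
by formulas over a minimal vocabulary \cite{Kan}.

Section 2 gives an example. Sections 3 and 4 fix the logic and the model of
aggregation. Section 5 proves the possibility result, and Section 6 classifies
the multiplicative connectives. Section 7 treats arbitrary connectives, and
Section 8 concludes. The two longer constructions are in the Appendices.

\section{The doctrinal paradox}

Three judges consider two premises, $p$ and $q$, and their conjunction.

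\begin{center}
\begin{tabular}{cccc}
 & $p$ & $q$ & $p\wedge q$\\ \hline
1 & 1 & 1 & 1\\
2 & 1 & 0 & 0\\
3 & 0 & 1 & 0\\ \hline
maj. & 1 & 1 & 0
\end{tabular}
\end{center}

\noindent
In linear logic, the outcome $\{p,q,\neg(p\otimes q)\}$ is inconsistent and the
outcome $\{p,q,\neg(p\with q)\}$ is consistent. There is a third way to record
the same votes. Classically, $p\wedge q$ says the same as
$p\wedge(p\rightarrow q)$, so the outcome may be written
\[
\{\,p,\ q,\ \neg(p\otimes(p\lo q))\,\}.
\]
This set is purely multiplicative, and it is consistent. Since $p\lo q$ is
$\neg p\parr q$, the new conjunction has one tensor and one par. We shall see
that this fact alone guarantees consistency, on every profile and however often
the conjunction is nested.

\section{Background on Linear Logic}

We use classical multiplicative-additive linear logic, $\MALL$, without
constants \cite{Gir}.\footnote{Classical linear logic is the setting of
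\cite{P13,PJA}. In \cite{PCA} an intuitionistic system with strong negation is
used, and inconsistency means deriving $\bot$. Our question would be trivial in
its semantics: if every atom is both verified and falsified at every point, then
so is every formula without constants, while $\bot$ is verified only at the
greatest point.} The formulas are
\[
\phi::= p\mid\neg p\mid\phi\otimes\phi\mid\phi\parr\phi\mid
\phi\with\phi\mid\phi\oplus\phi .
\]
Negation is extended to all formulas by the De Morgan laws, and $\phi\lo\psi$
stands for $\neg\phi\parr\psi$. A formula is \emph{multiplicative} if it is built
from literals by $\otimes$ and $\parr$, and \emph{additive} if it is built from
literals by $\with$ and $\oplus$. We write $\phi^k$ for the tensor of $k$ copies
of $\phi$ or, on the left of a sequent, for the copies themselves.

A finite multiset $\Gamma$ is \emph{inconsistent} if $\Gamma\vdash$ is derivable,
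with empty succedent. Two formulas are \emph{equivalent}, $\phi\equiv\psi$, if
each derives the other. Equivalence is a congruence, derivability is decidable
and closed under substitution, and every derivable sequent has a cut-free
derivation with atomic axioms.

A formula is \emph{true} under a classical valuation if it is true when
$\otimes,\with$ are read as $\wedge$ and $\parr,\oplus$ as $\vee$. Derivable
sequents are classically valid. A formula built from atoms by
$\otimes,\lo,\with,\oplus$ is true whenever all its atoms are.

We need only the soundness of phase semantics \cite{Gir}. A \emph{phase space}
is a commutative monoid $(M,+,0)$ with a subset $D$. For $X\subseteq M$, put
$X^\perp=\{m\mid m+X\subseteq D\}$. A \emph{fact} is a set $X=X^{\perp\perp}$. An
assignment of facts to atoms extends to all formulas by
\[
\val{\neg\phi}=\val{\phi}^\perp,\qquad
\val{\phi\otimes\psi}=(\val{\phi}+\val{\psi})^{\perp\perp},\qquad
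\val{\phi\with\psi}=\val{\phi}\cap\val{\psi}.
\]
It follows that $\val{\phi\lo\psi}=\{m\mid m+\val{\phi}\subseteq\val{\psi}\}$.
Recall also that $(X^{\perp\perp}+Y)^\perp=(X+Y)^\perp$. If
$\phi_1,\dots,\phi_k\vdash\psi$ is derivable, then
$\val{\phi_1}+\dots+\val{\phi_k}\subseteq\val{\psi}$. If the succedent is empty,
this sum is contained in $D$.

\section{A model of Judgment Aggregation}

Let $N$ be a finite set of $n\geq3$ individuals. As in \cite{PCA}, they reason
classically, and the group is judged by linear logic. A \emph{profile} assigns a
classical valuation to each individual. The \emph{support} of $\phi$ is the set
of individuals for whom $\phi$ is true. An \emph{agenda} is a finite set of
formulas closed under negation.\footnote{We do not exclude tautologies or
contradictions. This makes no difference in a language with $\with$: in a
counterexample, replace each accepted $\phi$ by $\phi\with u$, where $u$ is a new
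atom that everybody accepts.}

A \emph{rule} is a non-empty, upward closed family $\Win$ of non-empty subsets of
$N$, the winning coalitions. Its \emph{outcome} consists of the formulas of the
agenda whose support is winning. The rule is \emph{proper} if any two winning
coalitions meet. A \emph{vetoer} is an individual who belongs to all of them. The
majority rule, which we consider for odd $n$, is proper and has no vetoer. No
quota rule short of unanimity has a vetoer either.

\begin{definition}
A \emph{language} is a set of formulas that contains the atoms and is closed
under negation and under uniform substitution of its members for atoms. A
\emph{connective} is a formula in which no atom occurs twice. For a set $K$ of
formulas, $\La(K)$ is the least language containing $K$, and
$\La^+(K)=\La(K\cup\{p\with q\})$.
\end{definition}

Thus $\La^+(\emptyset)$ is the additive language. Since weakening fails, a
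consistent set may have an inconsistent subset. We therefore use the robust
notion of consistency of \cite{PJA}.

\begin{definition}
A rule is \emph{safe} for a language $\La$ if, for every agenda contained in
$\La$ and every profile, no subset of the outcome is inconsistent. The language
\begin{itemize}
\item is \emph{safe} if majority is safe for it for every odd $n\geq3$;
\item \emph{forces a veto} if, for every $N$, every rule that is safe for it has
a vetoer;
\item is \emph{binary} if every inconsistent multiset of its formulas has exactly
two elements.
\end{itemize}
\end{definition}

A rule with a vetoer is safe for every language, since the vetoer's valuation
makes the outcome true. So a language that forces a veto admits as few rules as
possible. At the other extreme we have the familiar argument from the median
property \cite{NP,PCA}.

\begin{lemma}\label{lem:binary}
Every proper rule is safe for every binary language.
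\end{lemma}

\begin{proof}
An inconsistent subset of the outcome would have two elements. Their supports
meet, so some valuation makes both true. This contradicts classical soundness.
\end{proof}

The same proof works if accepted formulas may be used repeatedly. It also works
for individuals who need not reason classically, provided that none of them
accepts an inconsistent pair. Our negative results, by contrast, use only
classical individuals, and use each accepted formula once.

\section{A possibility result for balanced formulas}

The additive language is binary \cite{HG,P13}. The next lemma produces many
other binary languages.

\begin{lemma}\label{lem:fix}
Let $a$ be a subset of a phase space such that $a^\perp=a$ and, for every
$k\neq2$, the $k$-fold sum $a+\dots+a$ is not contained in $D$. Interpret every
atom by $a$. Then $\{\phi\mid\val{\phi}=a\}$ is a binary language containing the
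additive formulas.
\end{lemma}

\begin{proof}
The set contains the atoms and $p\with q$. It is closed under negation because
$a^\perp=a$. It is closed under substitution because its members have the same
value as the atoms. If $k$ of its members are inconsistent, then the $k$-fold sum
of $a$ is contained in $D$, so $k=2$.
\end{proof}

Take $M=\mathbb Z$, $D=\{2\}$ and $a=\{1\}$. We call this the \emph{integer
model}. Its facts are $\emptyset$, $\mathbb Z$ and the singletons, and
$\{d\}^\perp=\{2-d\}$. If $\val{\phi}=\{d\}$, we call $d$ the \emph{degree} of
$\phi$. Literals have degree $1$, and when $\phi$ and $\psi$ have degrees,
\begin{gather*}
\deg(\phi\otimes\psi)=\deg\phi+\deg\psi,\qquad
\deg(\phi\parr\psi)=\deg\phi+\deg\psi-2,\\
\deg(\phi\lo\psi)=\deg\psi-\deg\phi .
\end{gather*}
So the degree of a multiplicative formula is one, plus the number of its tensors,
minus the number of its pars.

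\begin{definition}
A formula is \emph{balanced} if it has degree $1$. We denote the set of balanced
formulas by $\Bal$.
\end{definition}

\begin{theorem}\label{thm:bal}
$\Bal$ is a binary language, so every proper rule is safe for it. It contains the
additive formulas and the multiplicative formulas with as many tensors as pars.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fix} to the integer model, and then Lemma~\ref{lem:binary}.
\end{proof}

For example, translate $\phi\wedge\psi$ by $\phi\otimes(\phi\lo\psi)$ and
$\phi\vee\psi$ by $(\phi\lo\psi)\lo\psi$, and keep atoms and negation. This
translation preserves classical truth, and its values are balanced. Hence
majority is consistent on every classical agenda under a purely multiplicative
translation.

The theorem also bears on collective constraints. If they are balanced and
consistency is judged in $\MALL$, the assumption of \cite[Section 5.1]{PCA} on
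minimally inconsistent sets holds automatically. For instance,
$p\otimes q\lo r\otimes r\otimes r$ is a balanced formulation of the legal
doctrine. It can be voted on together with $p$, $q$ and $r$.

Observe that $\Bal$ encodes all of linear reasoning. If $\vdash\phi$, then
$0\in\val{\phi}$ in the integer model. For every $\phi$ with $0\in\val{\phi}$, the
formula $\psi=x\otimes(\phi\with(x\lo x))$ is balanced, where $x$ is an atom. By
inspecting the last rule of a cut-free derivation, $x\vdash\psi$ holds if and only
if $\vdash\phi$.

\section{An impossibility result for unbalanced connectives}

The legal doctrine $p\otimes q\lo r$ has degree $-1$. An arbitrary unbalanced
connective need not resemble it, since its tensors and pars may be nested to any
depth. Nevertheless it can do the same work. The following is proved in
Appendix~\ref{app:doc}.

\begin{proposition}\label{prop:doc}
Let $c$ be an unbalanced multiplicative connective, and let $p,q,r,t$ be distinct
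atoms. There is a finite multiset $\Delta(p,q,r)$ of formulas of $\La(\{c\})$
such that
\[
\Delta(p,q,r),\,p,\,q\vdash r,
\]
and every member of $\Delta(p,q,r)$ is true whenever $t$ and
$p\wedge q\rightarrow r$ are true.
\end{proposition}

\begin{theorem}\label{thm:dich}
Let $K$ be a set of multiplicative connectives.
\begin{enumerate}
\item If every member of $K$ has as many tensors as pars, then every proper rule
is safe for $\La^+(K)$.
\item Otherwise, $\La(K)$ forces a veto.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\La^+(K)\subseteq\Bal$, and Theorem~\ref{thm:bal} applies.

In the second case, let $c\in K$ be unbalanced and let $\Win$ have no vetoer. As
in Nakamura's argument \cite{Nak}, choose winning coalitions $S_1,\dots,S_m$ with
empty intersection. Take a profile in which an atom $p_i$ has support $S_i$, and
everybody accepts $t$. Put $r_1=p_1$. For $2\leq i\leq m$, let a new atom $r_i$
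have support $S_1\cap\dots\cap S_i$. Then everybody accepts $\neg r_m$ and, by
Proposition~\ref{prop:doc}, all members of $\Delta(r_{i-1},p_i,r_i)$. So every
member of the multiset
\[
\Gamma=p_1,\dots,p_m,\ \Delta(r_1,p_2,r_2),\dots,\Delta(r_{m-1},p_m,r_m),\
\neg r_m
\]
has winning support. By repeated cuts, $\Gamma$ is inconsistent.

It remains to remove repetitions. Take a cut-free derivation of $\Gamma\vdash$
with atomic axioms. Since $\Gamma$ is multiplicative, each occurrence of an atom
in it comes from exactly one axiom. Rename the atom of each axiom by a new atom of
its own, and give the new atom the support of the old one. We obtain an
inconsistent multiset $\Gamma^*$ whose members have the same supports as before.
No literal occurs twice in $\Gamma^*$, so $\Gamma^*$ is a set.

Finally, the formulas of $\La(\{c\})$ are built from literals by applying $c$ and
$\neg c$. As no atom is repeated in $c$, renaming a single occurrence of an atom
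does not lead out of this language. So $\Gamma^*$ and the negations of its members
form an agenda in $\La(K)$, on which $\Win$ fails.
\end{proof}

Thus an unbalanced connective defeats majority already with three voters, and no
quota short of unanimity helps. Note that the theorem concerns whole languages.
A particular agenda may contain an unbalanced formula and still be harmless, as
in \cite{PCA}, where the conclusion of the multiplicative doctrine is not voted
on.

The requirement that no atom be repeated cannot be dropped. The formula
$\phi=p\otimes((p\lo p)\parr(p\lo p))$ has degree $-1$, yet $\La^+(\{\phi\})$ is
safe. To see this, take $M=\mathbb Z$ and $D=\{m\mid m\leq0\}$, and identify the
fact $\{m\mid m\leq k\}$ with $k$. Then $\otimes$ and $\parr$ are both addition,
$\with$ is minimum, and $\neg$ is change of sign. Fix an individual, and give the
value $1$ to the atoms that she accepts and $-1$ to the others. By induction, each
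formula of $\La^+(\{\phi\})$ has value $1$ if she accepts it and $-1$ if she does
not. So she accepts at most half of any inconsistent set. Summing over the
individuals, the members of that set cannot all have a majority.

\section{Maximal languages and arbitrary connectives}

We now allow formulas that mix additives and multiplicatives. In the presence of
$\with$, any way of discarding an undisputed premise forces a veto.

\begin{lemma}\label{lem:discard}
Let $\La$ be a language containing $p\with q$. Suppose that $\La$ contains a
formula $H(x)$, in the atoms $x$ and $t$, which is true whenever $x$ and $t$ are,
and such that $H(x),t^d\vdash x$ for some $d\geq1$. Then $\La$ forces a veto.
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_m$ be winning coalitions with empty intersection. By repeating
coalitions, we may assume that $m=1+kd$ for some $k\geq1$. Let $p_i$ have support
$S_i$, and let everybody accept $t$. Write $H_k$ for the $k$-fold iterate of $H$,
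so that $H_k(x),t^{m-1}\vdash x$. Put
\[
\psi=H_k(\neg p_1)\oplus\dots\oplus H_k(\neg p_m).
\]
Every individual rejects some $p_i$, and therefore accepts $\psi$. So the distinct
formulas $p_1\with t,\dots,p_m\with t,\psi$ of $\La$ all have winning support.
They are inconsistent by the left rule for $\oplus$: in the $i$th case, use
$p_i\with t$ as $p_i$ and the other $m-1$ conjunctions as $t$.
\end{proof}

\begin{theorem}\label{thm:max}
Every language that properly contains $\Bal$ forces a veto. In particular, $\Bal$
is a maximal safe language.
\end{theorem}

\begin{proof}
Let $\phi$ be an unbalanced member of such a language $\La$. Substituting $t$ for
its atoms does not change its value in the integer model, so assume that $t$ is
its only atom. After negating $\phi$ if necessary, either $\val{\phi}=\{1-d\}$
with $d\geq1$, or $\val{\phi}=\emptyset$. In the latter case put $d=1$. In both
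cases the formula
\[
E=(t\lo t)\with(\phi\lo\neg(t^{d+1}))
\]
has degree $0$. Hence, for new atoms $x$ and $y$, the formula
\[
(t\otimes x\lo x)\otimes t\otimes\big((y\otimes E)\parr(t\otimes x)\big)
\]
has degree $-1+1+1=1$, and belongs to $\La$. Let $H(x)\in\La$ be the result of
substituting $\phi$ for $y$. It is true whenever $x$ and $t$ are.

Since $\phi\otimes E\vdash\neg(t^{d+1})$, the last factor of $H(x)$ derives
$t^{d+1}\lo t\otimes x$. With the middle factor and $d$ further copies of $t$, it
yields $t\otimes x$, and then the first factor yields $x$. So $H(x),t^d\vdash x$,
and Lemma~\ref{lem:discard} applies.
\end{proof}

Theorems~\ref{thm:dich} and \ref{thm:max} might suggest that $\Bal$ is the
greatest safe language containing the additives. The next two theorems, proved in
Appendix~\ref{app:undec}, show that there is no greatest one, and that no
algorithm can replace the count in general.

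\begin{theorem}\label{thm:cont}
There are $2^{\aleph_0}$ maximal safe languages that contain the additive
formulas.
\end{theorem}

\begin{theorem}\label{thm:undec}
It is $\Pi^0_1$-complete to decide, given a connective $c$, whether
$\La^+(\{c\})$ is safe. The same holds for deciding whether it is binary, and for
deciding whether majority is safe for it for a fixed odd $n\geq3$.
\end{theorem}

By comparison, the safety of a single classical agenda is decidable \cite{EGP}.
The difference is that a connective can be nested without bound, and each nesting
can supply one more step of a computation.

\section{Conclusion}

We have determined which multiplicative connectives can be put to a vote in
$\MALL$. Those with as many tensors as pars are as safe as the additives. Each of
the others simulates the legal doctrine and forces a veto. The balanced formulas
form a maximal safe language, so they extend the possibility result of
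\cite{P13,PCA} to a point at which no further formula can be added. For
connectives in general, safety is undecidable.

Two questions remain. We have not classified the multiplicative formulas with
repeated atoms, among which there are safe unbalanced ones. Nor have we treated
the coalition modalities of \cite{PCA}. It would be interesting to know which
principles for beliefs, actions and obligations are compatible with the count.

\appendix

\section{Simulating the legal doctrine}\label{app:doc}

We prove Proposition~\ref{prop:doc}. Let $\La^*$ be the set of formulas equivalent
to a member of $\La(\{c\})$. It is a language. Equivalent formulas are true under
the same valuations, so it suffices to find $\Delta(p,q,r)$ in $\La^*$.

Negating $c$ if necessary, assume that $\deg c\leq0$. Replace one literal of $c$
by a copy of $c$ on new atoms. The result is a connective $c'\in\La^*$ of degree
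$2\deg c-1$. We write this degree as $-s$, so that $s\geq1$. An \emph{instance} of
a connective is obtained by replacing its literals by formulas. The replacements
can be chosen independently, because no atom is repeated.

The proof has three steps. We first extract the formula
\[
b=t\otimes t\lo t
\]
from $c'$, at the price of some surplus copies of $t$. We then show that, given
enough copies of $b$, an instance of $c'$ consumes surplus. Finally, we produce
arbitrarily many copies of $b$ for a fixed price.

\subsection{Extracting an implication}

\begin{lemma}\label{lem:tame}
Let $\phi$ be a multiplicative connective all of whose subformulas have degree
$0$, $1$ or $2$, and let $\alpha,\beta$ be formulas. Then $\phi$ has an instance,
with literals replaced by $\alpha,\beta$ or their negations, that is equivalent to
$\alpha\parr\beta$, to $\alpha$, or to $\alpha\otimes\beta$, according as
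$\deg\phi$ is $0$, $1$ or $2$.
\end{lemma}

\begin{proof}
We use induction on the size of $\phi$, for all $\alpha,\beta$ at once. Literals
are immediate. Negation replaces each degree $d$ by $2-d$ and preserves the claim,
so assume that $\phi=\phi_1\otimes\phi_2$. Up to order, the degrees of $\phi_1$
and $\phi_2$ are $(0,0)$, $(1,0)$, $(2,0)$ or $(1,1)$. The induction hypothesis
gives instances equivalent, respectively, to
\[
(\alpha\parr\beta)\otimes(\beta\lo\beta),\qquad
\alpha\otimes(\alpha\lo\alpha),\qquad
(\alpha\otimes\beta)\otimes(\beta\lo\beta),\qquad
\alpha\otimes\beta .
\]
Each of the first three is equivalent to its first factor. One direction is modus
ponens, and the other holds because the second factor is a theorem.
\end{proof}

\begin{lemma}\label{lem:UV}
For all $\alpha,\beta,\gamma\in\La^*$ there are formulas $U(\alpha,\beta,\gamma)$
and $V(\alpha,\beta,\gamma)$ in $\La^*$ with the following properties. When $t$ is
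true, they have the truth values of $\alpha\otimes\beta\otimes\gamma$ and of
$\alpha\otimes\beta\lo\gamma$, respectively. Moreover,
\begin{equation}\label{eq:UV}
U(\alpha,\beta,\gamma),\ V(\alpha',\beta',\gamma')\ \vdash\
\alpha\otimes\beta\otimes\gamma\otimes(\alpha'\otimes\beta'\lo\gamma').
\end{equation}
\end{lemma}

\begin{proof}
Among the subformulas of $c'$ and $\neg c'$, choose a smallest one whose degree is
not $0$, $1$ or $2$. There is one, since $\deg c'<0$, and it is not a literal.
Passing to its negation if necessary, we may assume that it is
$\phi_1\otimes\phi_2$. By minimality, Lemma~\ref{lem:tame} applies to both
factors, and up to order $\deg\phi_1=2$ and $\deg\phi_2\in\{1,2\}$. So
$\phi_1\otimes\phi_2$ has an instance equivalent to
$\alpha\otimes\beta\otimes\gamma$ or to
$(\alpha\otimes\beta\otimes\gamma)\otimes t$.

Follow the path from this subformula to the root of $c'$ or $\neg c'$. At each
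tensor, replace all literals of the side formula by $t$. At each par, replace them
all by $\neg t$. We obtain a context $C[\cdot]$, which includes the extra factor
$t$ if there is one. It does not depend on $\alpha,\beta,\gamma$, and
$C[\alpha\otimes\beta\otimes\gamma]\in\La^*$. When $t$ is true, $C[\chi]$ has the
truth value of $\chi$. So does $C^\circ[\chi]=\neg C[\neg\chi]$. Put
\[
U(\alpha,\beta,\gamma)=C[\alpha\otimes\beta\otimes\gamma],\qquad
V(\alpha,\beta,\gamma)=C^\circ[\alpha\otimes\beta\lo\gamma].
\]
The second formula is $\neg U(\alpha,\beta,\neg\gamma)$, so it too is in $\La^*$.

For \eqref{eq:UV}, we show that $C[\chi],C^\circ[\chi']\vdash\chi\otimes\chi'$ by
induction on the context. The empty context is trivial. If $C=C_0\otimes\delta$,
then $C^\circ=C_0^\circ\parr\neg\delta$. Cancelling $\delta$ against $\neg\delta$
gives
\[
C[\chi],\ C^\circ[\chi']\vdash C_0[\chi]\otimes C_0^\circ[\chi'],
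\]
and the induction hypothesis applies. The case $C=C_0\parr\delta$ is symmetric.
\end{proof}

\subsection{Consuming the surplus}

\begin{lemma}\label{lem:A}
There are $j\geq0$ and a formula $A\in\La^*$, true whenever $t$ is, such that
$A,\,b^j,\,t^{j+s+1}\vdash t$.
\end{lemma}

\begin{proof}
Let $I$ be the set of formulas built from $t$ by $\otimes$ and $\lo$. Every
multiplicative connective has an instance in $I$ in which each literal is replaced
by $t$ or $\neg t$. This follows by induction on size: for $\phi_1\parr\phi_2$,
apply the hypothesis to $\neg\phi_1$ and $\phi_2$. Let $A$ be such an instance of
$c'$. It has degree $-s$, and it is true whenever $t$ is.

Let $\Theta$ range over multisets of copies of $b$ and $t$. We show by induction
that every $\phi\in I$ satisfies both of the following:
\begin{itemize}
\item[(L)] $\phi,\Theta\vdash t$ for some $\Theta$;
\item[(R)] $\Theta,t\vdash\phi$ for some $\Theta$.
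\end{itemize}
For $\phi=t$ both are trivial. For $\phi=\phi_1\otimes\phi_2$, (R) follows by the
right rule for $\otimes$. For (L), obtain one $t$ from each $\phi_i$, and merge
the two by $t,t,b\vdash t$.

For $\phi=\phi_1\lo\phi_2$, (L) follows from (R) for $\phi_1$ and (L) for
$\phi_2$. For (R), take $\phi_1,\Theta_1\vdash t$ and $\Theta_2,t\vdash\phi_2$.
The first gives $\phi_1,\Theta_1,b,t\vdash t$. A cut with the second and the right
rule for $\lo$ give $\Theta_1,\Theta_2,b,t\vdash\phi_1\lo\phi_2$.

By (L), $A,b^j,t^k\vdash t$ for some $j,k\geq0$. Since $\deg b=-1$, soundness in
the integer model gives $-s-j+k=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:doc}}

Define formulas of $\La^*$ by
\[
G=V(t,t,t),\qquad U_0=U(t,t,t),\qquad U_{k+1}=U(U_k,G,t).
\]
All of them are true whenever $t$ is. By \eqref{eq:UV}, we have
$U_0,G\vdash t^3\otimes b$ and $U_{k+1},G\vdash U_k\otimes G\otimes t\otimes b$.
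Hence, by induction,
\[
U_k,\,G\vdash t^{k+3}\otimes b^{k+1}.
\]
The point is that the left side has two formulas, however large $k$ is.

Take $A$ and $j$ from Lemma~\ref{lem:A}. Let $\Delta(p,q,r)$ consist of the three
pairs
\[
U_{7j},\ G;\qquad U_0,\ V(p,q,r);\qquad U_0,\ V(t,r,r),
\]
together with $7$ copies of $A$ and $7(s-1)$ copies of $t$. All these formulas are
true whenever $t$ and $p\wedge q\rightarrow r$ are. From the three pairs and the
additional copies of $t$ we derive the tensor of
\[
t^{7(j+s)+2},\qquad b^{7j+1},\qquad p\otimes q\lo r,\qquad t\otimes r\lo r .
\]
Apply Lemma~\ref{lem:A} once for each copy of $A$. Each application uses $j$
copies of $b$ and lowers the number of copies of $t$ by $j+s$. Two copies of $t$
and one of $b$ remain, and these yield a single $t$. Now $p$, $q$ and the first
implication give $r$, and the second implication absorbs the last $t$. So
$\Delta(p,q,r),p,q\vdash r$. \qed

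\section{Phase spaces for arbitrary connectives}\label{app:undec}

\subsection{A family of binary languages}

Let $M$ be a free commutative monoid whose generators include $\rho$ and $\sigma$.
Let $D'\subseteq M$ be any set of elements in which $\rho$ does not occur, and put
\[
D=\{2\rho,\ \rho+\sigma,\ 2\sigma,\ \sigma\}\cup D',\qquad a=\{\rho,\sigma\}.
\]
If $m+\rho\in D$, then $m\in a$. Also $a+a\subseteq D$. So $a^\perp=a$. Moreover,
$k\rho\notin D$ for $k\neq2$. By Lemma~\ref{lem:fix}, when every atom is
interpreted by $a$, the formulas with value $a$ form a binary language containing
the additives. We denote it by $\La_{D'}$.

If $m+2\rho\in D$, then $m=0$. So $(a+a)^\perp=\{0\}$, and therefore
\[
\val{t\lo t}=\{0\},\qquad\val{t\otimes t}=D,\qquad
\val{t\with(t\otimes t)}=\{\sigma\}.
\]
For $k\geq3$, define
\[
R_k=(t\with(t\otimes t))^k\lo t\otimes t,\qquad\text{so that}\qquad
\val{R_k}=\{m\mid m+k\sigma\in D'\}.
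\]
We shall use the following observation twice. If $\val{Y}=\emptyset$, then
$\val{Y\otimes t\lo x}=M$.

\subsection{Proof of Theorem~\ref{thm:cont}}

For $k\geq3$, put
\[
Y_k=R_k\with(t\lo t),\qquad \phi_k(x)=x\otimes Y_k,\qquad
\psi_k(x)=x\with(Y_k\otimes t\lo x).
\]
For $S\subseteq\{3,4,\dots\}$, take $D'=\{k\sigma\mid k\in S\}$, and write $\La_S$
for $\La_{D'}$. If $k\in S$, then $\val{Y_k}=\{0\}$, so $\phi_k\in\La_S$. If
$k\notin S$, then $\val{Y_k}=\emptyset$, so $\psi_k\in\La_S$.

Suppose that $k\in S\setminus S'$. A language containing both $\La_S$ and
$\La_{S'}$ contains $H(x)=\phi_k(\psi_k(x))$. This formula is true whenever $x$
and $t$ are, and $H(x),t\vdash x$. By Lemma~\ref{lem:discard}, that language is
not safe.

Agendas are finite, so the union of a chain of safe languages is safe. By Zorn's
lemma, each $\La_S$ extends to a maximal safe language. We have just seen that
these extensions are pairwise distinct. There can be no more than $2^{\aleph_0}$
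languages, since the set of formulas is countable. \qed

\subsection{Proof of Theorem~\ref{thm:undec}}

All three problems are in $\Pi^0_1$. Indeed, $\La^+(\{c\})$ is recursively
enumerable, counterexamples are finite, and derivability is decidable.

For hardness we use the and-branching two-counter machines of \cite{LMSS}. Such a
machine has finitely many states, including $q_0$ and $q_F$, two counters $u_1$
and $u_2$, and finitely many instructions. We write a configuration as $q+w$,
where $q$ is a state and $w\in\mathbb Nu_1+\mathbb Nu_2$. The \emph{accepted}
configurations form the least set that contains $q_F$ and is closed under the
following clauses, one for each instruction:
\begin{itemize}
\item increment $(q,u_i,q')$: if $q'+u_i+w$ is accepted, so is $q+w$;
\item decrement $(q,u_i,q')$: if $q'+w$ is accepted, so is $q+u_i+w$;
\item fork $(q,q',q'')$: if $q'+w$ and $q''+w$ are accepted, so is $q+w$.
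\end{itemize}
Deciding whether $q_0$ is accepted is $\Sigma^0_1$-complete, by the simulation of
ordinary counter machines in \cite{LMSS}.

Given a machine, list its states, its counters and an extra symbol $h$ as
$g_1,\dots,g_l$. Represent $g_i$ by the formula $\hat g_i=R_3\with R_{3+i}$.
Represent the three kinds of instruction by
\begin{gather*}
\hat h\otimes\hat q\lo\hat h\otimes\hat q'\otimes\hat u_i,\qquad
\hat h\otimes\hat q\otimes\hat u_i\lo\hat h\otimes\hat q',\\
\hat h\otimes\hat q\lo(\hat h\otimes\hat q')\oplus(\hat h\otimes\hat q'').
\end{gather*}
Let $F=\hat h\otimes\hat q_F$. Let $P$ be the additive conjunction of $t\lo t$,
$F\lo F$, and the formulas of all the instructions. Finally, put
\[
Y=(\hat h\otimes\hat q_0\lo F)\with(t\lo t),\qquad
\phi(x)=(x\otimes P)\with(Y\otimes t\lo x).
\]
Let $c$ be the connective obtained from $\phi$ by giving every occurrence of an
atom a new atom of its own. It is computable from the machine, and
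$\phi\in\La(\{c\})$. It suffices to prove the two claims below.

\medskip\noindent
\emph{If $q_0$ is accepted, then $\La^+(\{c\})$ forces a veto.}
For every accepted configuration $q+n_1u_1+n_2u_2$ and all sufficiently large $k$,
\[
P^k,\ \hat h,\ \hat q,\ \hat u_1^{\,n_1},\ \hat u_2^{\,n_2}\ \vdash\ F .
\]
This follows by induction on acceptance. For the configuration $q_F$, use every
copy of $P$ as $F\lo F$. In the inductive step, use one copy as the instruction
applied. For a fork, apply the left rule for $\oplus$, with $k$ large enough for
both branches. We also have $P^k\vdash t\lo t$ for $k\geq1$. So $P^k\vdash Y$ for
some $k\geq1$.

Let $H(x)$ be the $(k+1)$-fold iterate of $\phi$. It is true whenever $x$ and $t$
are. Choosing the left conjunct $k$ times and then the right conjunct, we get
\[
H(x)\vdash P^k\otimes(Y\otimes t\lo x).
\]
Hence $H(x),t\vdash x$, and Lemma~\ref{lem:discard} applies.

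\medskip\noindent
\emph{If $q_0$ is not accepted, then $\La^+(\{c\})$ is binary.}
Let $M$ have the generators $\rho,\sigma,g_1,\dots,g_l$, and put
\[
D'=\{g_i+3\sigma,\ g_i+(3+i)\sigma\mid1\leq i\leq l\}\ \cup\
\{h+q+w\mid q+w\text{ is accepted}\}.
\]
We first check that $\val{\hat g_i}=\{g_i\}$. Clearly $g_i\in\val{\hat g_i}$.
Conversely, suppose that $m+3\sigma$ and $m+(3+i)\sigma$ are in $D'$. Then
$m=g_j+d\sigma$ for some $j$ and $d$, and both $d+3$ and $d+3+i$ belong to
$\{3,3+j\}$. So $d=0$ and $j=i$.

Next, $0$ belongs to the value of the formula $\alpha\lo\beta$ of each
instruction. It suffices to show that
$\val{\beta}^\perp\subseteq\val{\alpha}^\perp$. Take a decrement and
$m\in\val{\beta}^\perp$, so that $m+h+q'\in D$. The only elements of $D$ that
contain both $h$ and a state are those that come from accepted configurations. So
$m$ consists of counters, and $q'+m$ is accepted. Then $q+u_i+m$ is accepted, and
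$m\in\val{\alpha}^\perp$. For an increment, the same argument starts from
$m+h+q'+u_i\in D$. For a fork, $m\in\val{\beta}^\perp$ means that $m+h+q'$ and
$m+h+q''$ are both in $D$, so $m+h+q\in D$. Since $0\in\val{F\lo F}$ and
$\val{t\lo t}=\{0\}$, it follows that $\val{P}=\{0\}$.

Finally, $h+q_F\in D$ and $D$ is a fact, so $\val{F}\subseteq D$. But
$h+q_0\notin D$, because $q_0$ is not accepted. So
$0\notin\val{\hat h\otimes\hat q_0\lo F}$, and $\val{Y}=\emptyset$. Therefore
$\val{\phi}=a\cap M=a$. All atoms have the same value, so $\val{c}=a$ as well.
Thus $\La^+(\{c\})$ is contained in the binary language $\La_{D'}$. \qed

\end{document}
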